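# Sparse Matérn Contextual Bandits with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the reward function is a sum of $s$ translates of a Matérn kernel and the number of actions is unrestricted. Although this model has finitely many parameters, its minimax regret is generally a power of the horizon $n$ whose exponent depends on $s$. Let $\nu$ be the smoothness of the kernel and $p$ the dimension. First, we determine the minimax regret up to a factor $n^{o(1)}$, for every number of actions, whenever $p=1$ or $s\ge 1+\nu+(p-1)/4$. Second, for half-integer $\nu$, we show that the supremum of the regret exponent over all dimensions is $1-2^{-\Theta(s)}$, uniformly in $\nu$. Thus sparsity removes the curse of dimensionality from the exponent, but the gain is exponentially small in $s$, however smooth the kernel is.

## 1 Introduction

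Kernel methods give flexible reward models for contextual bandits, at a cost that grows quickly with the dimension. On the unit ball of the Matérn reproducing kernel Hilbert space (RKHS), the standard regret rate is $n^{(\nu+p)/(2\nu+p)}$ (Valko et al., 2013; Scarlett et al., 2017). Flynn, Olkhovskaya and Rognon-Vael (2026) proposed to assume that the reward is a combination of only $s$ kernel functions with unknown centres. With $K$ actions per round, they obtained regret of order $\sqrt{Kspn\log n}$. They also proved a nearly matching lower bound, and asked which further assumptions would improve the dependence on $K$.

Their lower bound uses a feature map designed so that a single feature can reward one action and no other. A translate of the Matérn kernel, which we call an *atom*, is visible everywhere. To hide a good action, several atoms must cancel at all the other actions. How well can $s$ atoms do this, and how much regret does it cause?

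**Contributions.** We answer this question for adversarial contexts.

- When $p=1$ or $s\ge1+\nu+(p-1)/4$, the minimax regret is
$$n^{o(1)}\min\Big\{\sqrt{Kn},\ n^{\frac{2\nu+q}{4\nu+q}}\Big\},\qquad q=\operatorname{median}\{p-1,\ 2(s-1-2\nu),\ p\}.$$
The upper bound holds for all $s,\nu,p$.
- For half-integer $\nu$, regret $O(n^{1-2^{-s-5}})$ is achievable in every dimension and for every $K$.
- For non-integer $\nu$, the exponent comes arbitrarily close to $1-2^{-\lfloor(s-1)/2\rfloor}$, or exceeds it, in high dimension. For instance, five atoms force an exponent of nearly $3/4$ even for very smooth kernels.

**Outline.** Section 2 describes the setting. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses what remains open. Related work and all proofs are in the appendices.

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\nu,p,s$ and an accuracy parameter $\varepsilon$. For a probability measure $\rho$, $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm and $\rho_Q$ is $\rho$ conditioned on $Q$. For $y\in\mathbb C^p$, $|y|$ is the Euclidean norm and $y\cdot y=\sum_i y_i^2$. We assume that $n,K\ge2$.

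## 2 Problem Setting

### 2.1 Sparse Matérn Contextual Bandits

Let $\mathcal Z=[0,1]^p$. The Matérn kernel with smoothness $\nu>0$ is $\kappa(z-\theta)$, where
$$\kappa(z)=F(|z|^2),\qquad F(u)=\frac1{4^\nu\Gamma(\nu)}\int_0^\infty e^{-tu-1/(4t)}\,t^{-\nu-1}\,dt .$$
The reward function $f^*$ belongs to the following subset of the RKHS unit ball:
$$\mathcal F_s=\Big\{\textstyle\sum_{l=1}^s w_l\,\kappa(\cdot-\theta_l):\ \|w\|_1\le1,\ \theta_l\in\mathcal Z\Big\}.$$

In round $t$, an adaptive adversary reveals $X_t=(X_{t,1},\dots,X_{t,K})\in\mathcal Z^K$. The learner picks one of these points, $Z_t$, and observes $Y_t=f^*(Z_t)+\xi_t$, where $\xi_t$ is independent standard Gaussian noise. Writing $f(X_t)=\max_a f(X_{t,a})$, the regret is
$$R_n(f^*)=\mathbb E\sum_{t=1}^n\big(f^*(X_t)-f^*(Z_t)\big).$$
We let $R_n^*(K)$ be the minimax regret over $\mathcal F_s$ and all adversaries, and we set $R_n^*=\sup_K R_n^*(K)$.

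### 2.2 Properties of the Kernel

Let $\psi(u)=u^\nu$ if $\nu\notin\mathbb N$, and $\psi(u)=u^\nu\log u$ otherwise. The series for the modified Bessel function gives
$$F=F_0+\psi F_1,\qquad F_0,F_1\text{ entire},\quad F_1(0)\ne0. \tag{1}$$
The integral formula and (1) imply that, on bounded sets,
$$(-1)^mF^{(m)}(u)\asymp u^{\nu-m}\quad(m>\nu),\qquad |\partial^\alpha\kappa(z)|\lesssim|z|^{2\nu-|\alpha|}\quad(|\alpha|>2\nu). \tag{2}$$
Collecting the polynomial terms of degree at most $2\nu$ in (1), we can write
$$\kappa(ry)=P_r(y)+r^{2\nu}\Psi_r(y),\qquad \deg P_r\le2\nu,\quad 0<r\le1. \tag{3}$$
For each $\beta<2\nu$, the functions $\Psi_r$ are uniformly bounded in the Hölder space $C^\beta$ on every ball. As $r\to0$, they converge with all derivatives to $\Psi(y)=F_1(0)\psi(|y|^2)$, uniformly on compact subsets of $\mathbb R^p\setminus\{0\}$.

## 3 Minimax Lower Bounds

Both lower bounds construct many reward functions, each of which favours one action and is nearly constant on the others. The proofs are in Appendix B.

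### 3.1 Fixed Dimension

Define $e(q)=(2\nu+q)/(4\nu+q)$ and
$$q_-=\max\big\{0,\ \min\{p,\,2(s-1-2\nu)\},\ \min\{p-1,\,4(s-1-\nu)\}\big\}.$$

**Theorem 1.** *For all $\nu,p,s$ and $\varepsilon>0$, we have $R_n^*(K)\gtrsim\min\{\sqrt{Kn},\,n^{e(q_-)-\varepsilon}\}$.*

A finite difference of $s$ atoms at spacing $h$ has height $h^{2\nu}$, and its tail decays with exponent $s-1-2\nu$. The tail reveals the location of the peak, so only about $h^{-2(s-1-2\nu)}$ locations can be confused. If the actions lie on a hyperplane and the atoms are stacked perpendicular to it, then each additional atom cancels two orders of the tail. This gives the last term in $q_-$.

### 3.2 Arbitrary Dimension

In high dimension, curved action sets allow much stronger cancellation.

**Theorem 2.** *Let $\nu\notin\mathbb N$, $\ell=\lfloor(s-1)/2\rfloor$ and $\varepsilon>0$. For all sufficiently large $p$, we have $R_n^*\gtrsim n^{1-2^{-\ell}-\varepsilon}$.*

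On a suitable manifold, two nearby atoms of opposite signs act like one atom multiplied by a polynomial of our choice. We place such pairs at widely separated scales, so that each new pair nearly squares the size of the tail.

## 4 Upper Bounds

### 4.1 Method

We use Feel-Good Thompson Sampling (FGTS; Zhang, 2022). The prior is uniform on a $1/n$-net $\mathcal G\subset\mathcal F_s$ in the supremum norm. Since $\kappa$ is Hölder continuous, we can take $\log|\mathcal G|\lesssim\log n$. In round $t$, FGTS draws $f_t$ from
$$p_t(f)\propto\exp\Big(-\sum_{i<t}\big[\tfrac14(f(Z_i)-Y_i)^2-\lambda f(X_i)\big]\Big),\qquad f\in\mathcal G,$$
and plays a maximiser of $f_t$ in $X_t$. The analysis rests on the following property.

**Definition 1.** The class $\mathcal F_s$ is *$(N,\Delta)$-detectable* if, for every $f^*\in\mathcal F_s$ and every finitely supported probability measure $\rho$ on $\mathcal Z$, there is a point $x\in\operatorname{supp}\rho$ such that
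$$|g(x)|\le\sqrt N\,\|g\|_\rho+\Delta\qquad\text{for all }g\in\mathcal F_s-f^*.$$

This property gives regret $O(\sqrt{Nn}\log n+n\Delta)$ (Lemma 3). The main work is to establish it for arbitrary $\rho$.

### 4.2 Fixed Dimension

Let $q_+=\operatorname{median}\{p-1,\,2(s-1-2\nu),\,p\}$.

**Theorem 3.** *For all $\nu,p,s$ and $\varepsilon>0$, FGTS with a suitable $\lambda$ satisfies*
$$R_n(f^*)\lesssim\min\{\sqrt{Kn}\log n,\ n^{e(q_+)+\varepsilon}\}.$$

The proof is in Appendix C. If $p=1$ or $s\ge1+\nu+(p-1)/4$, then $q_-=q_+$, so Theorems 1 and 3 match. The table lists the resulting exponents of $R_n^*$. A dash marks a case that we do not determine.

| $\nu$ | $p$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ | $s\ge6$ | RKHS ball |
|---|---|---|---|---|---|---|---|
| 1/2 | 1 | 1/2 | 2/3 | 2/3 | 2/3 | 2/3 | 3/4 |
| 1/2 | 2 | 2/3 | 3/4 | 3/4 | 3/4 | 3/4 | 5/6 |
| 1/2 | 3 | 3/4 | 3/4 | 4/5 | 4/5 | 4/5 | 7/8 |
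| 3/2 | 1 | 1/2 | 1/2 | 1/2 | 4/7 | 4/7 | 5/8 |
| 3/2 | 2 | – | 4/7 | 4/7 | 5/8 | 5/8 | 7/10 |
| 3/2 | 3 | – | 5/8 | 5/8 | 5/8 | 2/3 | 3/4 |

In particular, for $p=1$ and $s\le2\nu+1$, the regret is $n^{1/2+o(1)}$ for every $K$. The lower bound $\Omega(\sqrt{Kspn})$ that Flynn et al. (2026) tabulate for the Matérn kernel should therefore be read as a worst case over feature maps.

### 4.3 Arbitrary Dimension

The exponent in Theorem 3 tends to one as $p$ grows. For half-integer $\nu$, the true exponent does not.

**Theorem 4.** *Let $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. For all $p$, $s$ and $K$, FGTS with a suitable $\lambda$ satisfies $R_n(f^*)\lesssim n^{1-2^{-s-5}}$.*

Together with Theorem 2, this gives
$$1-2^{-\lfloor(s-1)/2\rfloor}\ \le\ \sup_p\,\limsup_{n\to\infty}\frac{\log R_n^*}{\log n}\ \le\ 1-2^{-s-5}.$$

The proof, in Appendix D, transfers the smallness of $g$ from $\rho$ to the boundary of a complex disc. On this disc each atom contributes one square root, so $g$ has at most $2^s$ branches. We show that Brownian motion leaves the disc on the small branch with probability of order at least $2^{-s}$.

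## 5 Discussion

With many actions, the regret is governed by how well a few atoms can cancel. Three questions remain open.

1. We do not know the exact exponent when $p\ge2$ and $s<1+\nu+(p-1)/4$. Theorems 2 and 4 show that neither $e(q_-)$ nor $e(q_+)$ is correct throughout this range.
2. In high dimension, the distance of the exponent from one lies between the orders $2^{-s}$ and $2^{-s/2}$, and we do not know which is correct.
3. Theorem 4 is proved only for half-integer $\nu$.

Our results concern exponents. The constants depend on $p$, $s$ and $\nu$ and may be very large. The algorithm knows $s$ and $\nu$, and enumerates $\mathcal G$.

## Appendix A. Related Work

### A.1 Kernelised and Sparse Bandits

The model and the $\sqrt{Kn}$ upper bound are due to Flynn et al. (2026). Lower bounds for RKHS balls (Scarlett et al., 2017; Ma and Scarlett, 2026) place no restriction on the number of atoms. Since $\mathcal F_s$ has Hölder smoothness essentially $2\nu$, results for Hölder bandits give the exponent $e(p)$ on a fixed action set (Liu et al., 2021). Our theorems show that this exponent is optimal for $\mathcal F_s$ exactly when $s\ge1+2\nu+p/2$. We know of no earlier bound for $\mathcal F_s$ that is uniform in $K$ and has a smaller exponent. Definition 1 is a variant of the star number and disagreement coefficient of Foster et al. (2021), and Lemma 3 adapts the decoupling argument of Zhang (2022).

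### A.2 Sparse Sums and Real Geometry

Chen and Price (2019) and Erdélyi et al. (2020) bound point values of sparse Fourier sums by $L^2$ norms under specific measures. Finite differences of spikes and moment comparisons are familiar from super-resolution and mixture estimation (Donoho, 1992; Wu and Yang, 2020). Binyamini et al. (2026) study a different question about sums of radicals, namely their number of real zeros.

Lemma 2 iterates the classical Padé construction for the binomial function. Lemma 5 is a form of Kergin (1980) interpolation. The counting argument in Lemma 6 is Vitushkin's, used as in Yomdin (2011). The idea of reflecting Brownian motion to estimate harmonic measure, which we use in Lemma 8, appears in Øksendal (1983).

## Appendix B. Proofs of the Lower Bounds

### B.1 Auxiliary Lemmas

**Lemma 1.** *Let $N\ge2$, $z_1,\dots,z_N\in\mathcal Z$, $f_1,\dots,f_N\in\mathcal F_s$, $c\in\mathbb R$ and $\Delta>0$. Suppose that, for every $j$,*
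$$\Delta\le f_j(z_j)-c\le2\Delta,\qquad\sum_{i\ne j}(f_i(z_j)-c)^2\le\Delta^2/4 .$$
*Then $R_n^*(K)\ge\frac1{64}\min\{n\Delta,\sqrt{n\min(K,N)}\}$.*

*Proof.* Let $M=\min(K,N)$, and offer $z_1,\dots,z_M$ in every round, with repetitions if necessary. Multiply $c$, $\Delta$ and all $f_i$ by a common factor, so that $\Delta$ becomes $\Delta'=\min\{\Delta,\frac18\sqrt{M/n}\}$. Let $\mathbb P_i$ be the law of the interaction under $f_i$, and $\mathbb P_0$ its law under the constant reward $c$. If $T_j$ counts the plays of $z_j$, then
$$\frac1M\sum_{i\le M}\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\frac1{2M}\sum_{j\le M}\mathbb E_0[T_j]\sum_{i\le M}(f_i(z_j)-c)^2\le\frac{17n\Delta'^2}{8M}<\frac1{30}.$$
By Pinsker's inequality, the average of $\mathbb E_i[T_i]/n$ is at most $1/M+60^{-1/2}<3/4$. Under $f_i$, every action other than $z_i$ costs at least $\Delta'/2$. The average regret is therefore at least $n\Delta'/8$. ∎

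Take two distinct points $z_1,z_2$, with $f_i=\kappa(\cdot-z_i)$ and $c=\kappa(z_1-z_2)$. The lemma gives $R_n^*(K)\gtrsim\sqrt n$. We may therefore assume below that $n$ is large, $q_->0$ and $\ell\ge2$.

**Lemma 2.** *Let $\nu\notin\mathbb N$, $\ell\ge2$ and $\varepsilon\in(0,1)$. There is $\varepsilon'>0$ with the following property. For all small $\Delta$, there are numbers $b_1,\dots,b_\ell\in[0,\Delta^{\varepsilon'}]$ and real polynomials $B_1,\dots,B_\ell$, with degrees and coefficients bounded independently of $\Delta$, such that $G(\tau)=\sum_l B_l(\tau)(\tau+b_l)^\nu$ satisfies*
$$G(\Delta^\varepsilon)=(1+o(1))\Delta^{1+\nu\varepsilon},\qquad|G(\tau)|\le\Delta^{2^{\ell-1}-\varepsilon}\quad\text{for }\Delta^{\varepsilon'}\le\tau\le1 .$$

*Proof.* We construct functions $G_j$ with $j$ terms such that, for $\tau>b_j$,
$$G_j(\tau)=\tau^\nu\sum_{i\ge m_j}c_i\tau^{-i},\qquad|c_i|\lesssim\eta_j\,b_j^{\,i-m_j}. \tag{4}$$
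We start from $G_1=\Delta\tau^\nu$, with $b_1=m_1=0$ and $\eta_1=\Delta$.

Given $G_j$, let $k_0=\lceil\nu\rceil$, choose an integer $m=m_{j+1}$, and set
$$b=b_{j+1}=\eta_j^{1/(m+k_0+m_j)},\qquad M=\eta_jb^{-m_j}=b^{m+k_0},\qquad\eta_{j+1}=Mb^m .$$
These are fixed powers of $\Delta$. As $m\to\infty$, their exponents tend respectively to zero, to the exponent of $\eta_j$, and to twice that exponent. By taking each $m$ large enough, we ensure that $b\ge\max\{b_j,\Delta^{\varepsilon/2}\}$, that $M\le\Delta$ (with equality when $j=1$), and finally that $\eta_\ell\le\Delta^{2^{\ell-1}-\varepsilon/2}$. Setting $c_i=0$ for $i<m_j$, we have $|c_i|\lesssim Mb^i$ for all $i\ge0$.

Let $B(\tau)=\sum_{k=k_0}^{k_0+m-1}a_k(\tau/b)^k$. The coefficient of $(b/\tau)^i$ in $B(\tau)(1+b/\tau)^\nu$ is $\sum_k a_k\binom\nu{k+i}$. We require it to equal $-c_ib^{-i}$ for $0\le i<m$. For $k>\nu$,
$$\binom\nu k=\frac{(-1)^k}{\Gamma(-\nu)\Gamma(\nu+1)}\int_0^1x^{k-\nu-1}(1-x)^\nu\,dx .$$
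Up to row and column signs and a non-zero factor, the matrix of the system is thus a Gram matrix of distinct monomials. It is invertible and independent of $\Delta$, so there is a solution with $|a_k|\lesssim M$.

Let $\widetilde B$ collect the strictly positive powers of $\tau$ in $B(\tau)(1+b/\tau)^\nu$, and put
$$G_{j+1}(\tau)=G_j(\tau)+B(\tau)(\tau+b)^\nu-\widetilde B(\tau)\tau^\nu .$$
The last term is absorbed into $B_1$. The new coefficients $c_i$ vanish for $i<m$ and are $O(Mb^i)$, which proves (4) for $j+1$. The coefficients of $B$ and $\widetilde B$ are $O(Mb^{-m-k_0})=O(1)$. At $\tau=\Delta^\varepsilon$, the two added terms are
$$O\big(M\tau^\nu[(\tau/b)^{k_0-\nu}+\tau/b]\big)=o(\Delta\tau^\nu).$$
Finally, (4) gives $|G_\ell(\tau)|\lesssim\eta_\ell\tau^{-m_\ell}$ for $2b_\ell\le\tau\le1$. We take $G=G_\ell$ and $\varepsilon'$ small. ∎

### B.2 Proof of Theorem 1

Let $m=s-1$. We give two functions $g$, each a sum of $s$ atoms with $\|w\|_1=1$ and centres within $O(h)$ of the origin, such that
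$$g(0)\gtrsim h^{2\nu},\qquad|g(z)|\lesssim h^{2\nu}(h/|z|)^\gamma\quad\text{for }z\in E,\ Ch\le|z|\le\sqrt p. \tag{5}$$
Here $E$ is a subspace of dimension $d\ge1$ and $C$ is a constant.

*First construction: $d=p$ and $\gamma=m-2\nu>0$.* Let $\nabla_h^m$ be the $m$-th difference with step $he_1$. The function $\nabla_1^m\Psi$ is continuous and is not smooth at the origin. It is therefore non-zero at some point $v\notin\{0,-e_1,\dots,-me_1\}$. Set $g(z)=\pm2^{-m}\nabla_h^m\kappa(z+hv)$. Since $\nabla_1^mP_h=0$, (3) gives the first part of (5), and (2) gives the second.

*Second construction: $d=p-1$ and $\gamma=2(m-\nu)>0$.* Let $E=\{z_p=0\}$ and
$$g(z)=2^{-m}\sum_{l=0}^m(-1)^l\binom ml\kappa\big(z-\sqrt{l+1}\,he_p\big).$$
On $E$, this is an $m$-th difference of $F$ with step $h^2$. By (2), $g(z)\asymp h^{2m}(|z|^2+h^2)^{\nu-m}$, which gives (5).

In either case, fix $0<q<\min\{d,2\gamma\}$. Let $z_1,\dots,z_N$ be a regular grid in a $d$-dimensional cube of side $1/2$, parallel to $E$ and centred in $\mathcal Z$. Let $f_i=g(\cdot-z_i)$. If $N\le h^{-q}$ and $h$ is small, the grid spacing exceeds $Ch$, and
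$$\sum_{i\ne j}f_i(z_j)^2\lesssim h^{4\nu}\sum_{i\ne j}\big(h/|z_i-z_j|\big)^q\lesssim h^{4\nu+q}N .$$
Lemma 1 therefore applies with $c=0$, $\Delta=g(0)$ and some $N\asymp h^{-q}$. Choosing $h=n^{-1/(4\nu+q)}$ gives $R_n^*(K)\gtrsim\min\{\sqrt{Kn},n^{e(q)}\}$. We take $q$ close to $q_-$. ∎

### B.3 Proof of Theorem 2

A cube is a face of every higher-dimensional cube, so it suffices to treat one value of $p$. Apply Lemma 2 with a small $\varepsilon$. Put $\omega=\Delta^{\varepsilon'/4}$ and $\zeta=\Delta^{2\varepsilon}$, and fix large integers $d$ and $D$. Let $\varphi(t)=(t^\alpha)_{1\le|\alpha|\le D}$ be the vector of monomials in $d$ variables, and let $p=\dim\varphi+1$. The actions have the form
$$z(t)=\tfrac14\mathbf 1+(\varphi(t),0),\qquad t\in[0,\omega]^d .$$
Let $v_0$ have entry $1/2$ at each multi-index whose coordinates are all even, and entry $0$ elsewhere. Then $|\varphi(t)-v_0|^2=|v_0|^2+O(\omega^D)$.

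**Step 1: prescribing squared distances.** Call a function $\chi(t)$ *small* if it is real for real $t$, and is holomorphic and $O(\zeta)$ on a polydisc about $0$ of fixed radius. Let $\chi$ be small, $b\in[\Delta^\varepsilon,\frac14]$ and $y_0\in\{v_0\}\cup\varphi([0,\omega]^d)$. We claim that some $\theta\in\mathcal Z$ satisfies
$$|z(t)-\theta|^2=|\varphi(t)-y_0|^2+b+\chi(t)+O(\omega^D)\qquad\text{on }[0,\omega]^d. \tag{6}$$
Indeed, Taylor's theorem gives $\chi=\chi_0-2\langle\varphi-y_0,v\rangle+O(\omega^D)$, with $|\chi_0|,|v|\lesssim\zeta$. We take
$$\theta=\tfrac14\mathbf 1+\big(y_0+v,\ \sqrt{b+\chi_0-|v|^2}\big).$$
Since $F$ is Hölder continuous, for large $D$ the error in (6) changes the value of an atom by $O(\Delta^{2^\ell})$.

**Step 2: realising $G$.** Fix $t_i\in[0,\omega]^d$. Let $\tau(t)=|\varphi(t)-\varphi(t_i)|^2+\Delta^\varepsilon$ and $u_l=\tau+b_l$. Consider the equation
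$$(1+a)^\nu F_1(u_l(1+a))-F_1(u_l)=\zeta B_l(\tau).$$
Its left side vanishes at $a=0$, and its derivative in $a$ at $(u_l,a)=(0,0)$ is $\nu F_1(0)\ne0$. The implicit function theorem gives a small solution $a=a_l(t)$. By (1), for real $t$,
$$\sum_{l=1}^\ell\big[F(u_l+u_la_l)-F(u_l)\big]=\zeta G(\tau)+H,$$
where $H=\sum_l[F_0(u_l+u_la_l)-F_0(u_l)]$ is small. By (6) with $y_0=\varphi(t_i)$, the left side is realised by $2\ell$ atoms.

To cancel $H$, let $U=|v_0|^2+\frac14$. Since $F'(U)\ne0$, there is a small $\chi$ with $F(U+\chi)=F(U)-H$. By (6) with $y_0=v_0$ and $b=\frac14$, this is realised by one more atom. With weights $\pm1/s$, we obtain $f_i\in\mathcal F_s$ such that
$$s\,f_i(z(t))=F(U)+\zeta\,G\big(|\varphi(t)-\varphi(t_i)|^2+\Delta^\varepsilon\big)+O(\Delta^{2^\ell}).$$

**Step 3: counting actions.** Let $N=\lfloor\Delta^{-(2^\ell-2)+(2\nu+3)\varepsilon}\rfloor$. If $d\ge2^{\ell+2}/\varepsilon'$, then $[0,\omega]^d$ contains $N$ points $t_i$ at mutual distance at least $\omega^2$. These satisfy $|\varphi(t_i)-\varphi(t_j)|^2\ge\Delta^{\varepsilon'}$ for $i\ne j$. With $c=F(U)/s$ and $z_i=z(t_i)$, Lemma 2 gives
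$$f_j(z_j)-c=(1+o(1))\,\zeta\Delta^{1+\nu\varepsilon}/s,\qquad\sum_{i\ne j}(f_i(z_j)-c)^2\lesssim\zeta^2\Delta^{2+(2\nu+1)\varepsilon}.$$
Lemma 1 therefore applies with height $2\zeta\Delta^{1+\nu\varepsilon}/(3s)$. Choosing $\Delta=n^{-2^{-\ell}}$ gives $R_n^*\gtrsim n^{1-2^{-\ell}-(\nu+2)\varepsilon}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Auxiliary Lemmas

**Lemma 3.** *If $\mathcal F_s$ is $(N,\Delta)$-detectable with $N\ge1$, then FGTS with $\lambda=1/(4\sqrt{Nn})$ has regret $O(\sqrt{Nn}\log n+n\Delta)$. The same conclusion always holds with $N=K$ and $\Delta=0$.*

*Proof.* Condition on the history and on $X_t$. Let $\rho$ be the law of $Z_t$ and let $V_t=\mathbb E_{f\sim p_t}\|f-f^*\|_\rho^2$. Order the support of $\rho$ as $x_1,x_2,\dots$ by repeatedly applying Definition 1 to $\rho$ conditioned on the points not yet chosen. For the second claim, choose a heaviest remaining point instead. With $T_i=\rho\{x_i,x_{i+1},\dots\}$,
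$$|g(x_i)|\le\sqrt{N/T_i}\,\|g\|_\rho+\Delta\qquad\text{for all }g\in\mathcal F_s-f^* .$$
The points with $T_i<1/n$ have total mass less than $1/n$. The others satisfy $\sum_i\rho(x_i)/T_i\le1+\log n$. By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathbb E\big[(f_t-f^*)(Z_t)\big]\le\frac{V_t}{32\lambda}+8\lambda N(1+\log n)+\Delta+\frac2n. \tag{7}$$

For $g=f-f^*$, define
$$U_t(f)=f(X_t)-f^*(X_t),\qquad L_t(f)=\tfrac14g(Z_t)^2-\tfrac12g(Z_t)\xi_t-\lambda U_t(f).$$
Let $\Phi_t=\log\mathbb E_{f\sim p_1}\exp(-\sum_{i\le t}L_i(f))$, so that $\Phi_t-\Phi_{t-1}=\log\mathbb E_{f\sim p_t}e^{-L_t(f)}$. The mean of $e^{-L_t(f)}$ over $\xi_t$ is $\exp(\lambda U_t(f)-g(Z_t)^2/8)$. Also, $e^{b-a}\le1+b+b^2-a/4$ for $0\le a\le\frac12$ and $|b|\le\frac12$. Jensen's inequality then gives
$$\mathbb E[\Phi_t-\Phi_{t-1}]\le\mathbb E\big[\lambda U_t(f_t)+4\lambda^2-V_t/32\big].$$
Keeping only the element of $\mathcal G$ closest to $f^*$ shows that $\mathbb E\Phi_n\ge-\log|\mathcal G|-1$. The regret in round $t$ equals $(f_t-f^*)(Z_t)-U_t(f_t)$. Summing over $t$ and using (7),
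$$R_n(f^*)\le\frac{1+\log|\mathcal G|}\lambda+4\lambda n+8\lambda Nn(1+\log n)+n\Delta+2.\qquad∎$$

For a finitely supported $\rho$, the leverage function of degree $D$ is
$$\Lambda(y)=\sup\{P(y)^2:\ \deg P\le D,\ \|P\|_\rho\le1\}.$$
On the support of $\rho$, it is the sum of the squares of an orthonormal basis. Hence
$$\textstyle\int\Lambda\,d\rho\le\binom{p+D}p. \tag{8}$$
Whenever we partition a cube, shared boundary points are assigned to one part only.

**Lemma 4.** *Fix $f^*$, $\rho$, $h\in(0,\frac12)$ and $\beta\in(0,2\nu)$.*

*(a) There is a cube $Q_0$ of side $r_0>h/2$ with $\rho(Q_0)\gtrsim1/\log(1/h)$, such that either $r_0\le h$ or every centre of $f^*$ is at distance at least $r_0$ from $Q_0$.*

*(b) Every cube $Q\subset\mathcal Z$ of positive mass and side at most $h$ contains a point $x\in\operatorname{supp}\rho$ with $|g(x)|\lesssim\|g\|_{\rho_Q}+h^\beta$ for all $g\in\mathcal F_s-f^*$.*

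*Proof.* (a) Starting from $\mathcal Z$, split a dyadic cube whenever its side exceeds both $h$ and its distance to some centre of $f^*$. Only $O(1)$ cubes are split in each generation. Choose the heaviest of the $O(\log(1/h))$ final cubes.

(b) On $Q$, each $g$ is within $O(h^\beta)$ of a polynomial of degree at most $2\nu$. By (8), we can choose $x$ with bounded leverage for $\rho_Q$. ∎

**Lemma 5.** *Let $\mu$ be a signed measure supported on at most $s$ points of a ball $B$, centred at $0$ and of radius at most one. Then*
$$\Big|\int\phi\,d\mu\Big|\lesssim\|\phi\|_{C^{s-1}(B)}\max_{|\alpha|<s}\Big|\int\vartheta^\alpha\,d\mu(\vartheta)\Big|.$$

*Proof.* It suffices to interpolate $\phi$ at the points $\vartheta_1,\dots,\vartheta_s$ by a polynomial of degree less than $s$ with coefficients $O(\|\phi\|_{C^{s-1}})$. For $s=1$, use a constant. Otherwise, write
$$\phi(\vartheta)=\phi(\vartheta_1)+\sum_k(\vartheta-\vartheta_1)_k\,\phi_k(\vartheta),\qquad\phi_k(\vartheta)=\int_0^1\partial_k\phi(\vartheta_1+t(\vartheta-\vartheta_1))\,dt,$$
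and interpolate each $\phi_k$ at the remaining points by induction. ∎

Let $V$ be the space of functions $v=P+R(\partial)\Psi$, where $P$ and $R$ are polynomials with $\deg P\le D$ and $\deg R<s$. Let $\|v\|$ be the largest absolute coefficient of $P$ and $R$. For an integer $L\ge2$, let
$$H_\pm=\{y\in[-1,1]^p:\ \pm y_1\ge1/L\}.$$

**Lemma 6.** *Suppose that $s-1<2\nu+p$. There are constants $C_V$, independent of $L$, and $c_L>0$ with the following property. For each $v\in V$ with $\|v\|=1$, one of the two sets $\{y\in H_\pm:|v(y)|\le c_L\}$ meets at most $C_VL^{p-1}$ cubes of any axis-parallel grid of side $1/L$.*

*Proof.* Suppose that $v$ vanishes on $\mathbb R^p\setminus\{0\}$. Then the distribution $P+R(\partial)\Psi$ is supported at the origin, so its Fourier transform is a polynomial. Away from the origin, this transform is a non-zero multiple of $R(i\xi)|\xi|^{-2\nu-p}$ (Wendland, 2005, Chapter 8), which tends to zero at infinity. Hence $R=0$, and then $P=0$.

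By analyticity, each unit vector $v$ therefore has a zero set of measure zero in $H_+$ or in $H_-$. The map $v\mapsto v|_{H_\pm}$ is continuous in the supremum norm. By compactness of the unit sphere, there is $c_L>0$ such that one of the two sublevel sets, say $A$, has volume at most $1/L$.

The sets $A$ form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). So the intersection of $A$ with any affine subspace has a number of connected components bounded independently of $v$, $c_L$ and $L$.

By averaging, some translate of the grid has at most $L^p\operatorname{vol}(A)\le L^{p-1}$ vertices in $A$. Consider a closed cube that meets $A$ but has no vertex in $A$. A face of minimal dimension that meets $A$ has positive dimension, and its relative interior contains a whole component of the intersection of $A$ with its affine span. There are $O(L^{p-1})$ such spans, and each face belongs to at most $2^p$ cubes. Changing the translate multiplies the count by at most $3^p$. ∎

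### C.2 Proof of Theorem 3

Let $q=q_+$, and take $\varepsilon\in(0,1)$ so small that $\beta=2\nu-\varepsilon$ is positive and not an integer. We show that, for small $h$, the class is $(N,\Delta)$-detectable with
$$N\lesssim h^{-q-C_*\varepsilon},\qquad\Delta\lesssim h^\beta, \tag{9}$$
where $C_*$ depends only on $s$ and $p$. Lemma 3 with $h=n^{-1/(4\nu+q)}$ then proves the theorem, after rescaling $\varepsilon$.

If $q=p$, then (9) follows from Lemma 4(b), applied to the heaviest cube of the grid of side $1/\lceil1/h\rceil$. So assume that $q<p$, in which case Lemma 6 applies. Set
$$\delta=h^\varepsilon,\qquad D=\lceil(2\nu+s)/\varepsilon\rceil,\qquad C_0=\max\{16,8C_V\},\qquad L=\lceil C_0^{1/\varepsilon}\rceil .$$

**Step 1: choosing $x$.** Take $Q_0$ from Lemma 4(a). We construct nested cubes $Q_j$ of side $r_j=r_0L^{-j}$, and stop at the first $J$ with $r_J\le h$. Split $Q_j$ into $L^p$ children. If some child has relative mass at least $1/(C_0L^{p-1})$, take it as $Q_{j+1}$.

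Otherwise, call $j$ *spread*. Group the children into $L$ layers by their first coordinate. Each layer has relative mass less than $1/C_0$. Call a layer *central* if there is relative mass at least $1/4$ beyond its neighbouring layer on each side. The central layers have total relative mass at least $\frac12-4/C_0\ge\frac14$. Let $Q_{j+1}$ be the heaviest child in a central layer.

Thus $\rho(Q_{j+1})/\rho(Q_j)$ is always at least $L^{-p-1}$, and it is at least $L^{-(p-1+\varepsilon)}$ unless $j$ is spread. We choose $x\in Q_J$ by Lemma 4(b).

**Step 2: choosing a scale.** Fix $g=f-f^*$. Call $j$ *clean* if $r_j\le\delta r_0$ and no centre of $f$ is at a distance from $x$ that lies in $(\delta r_j,r_j/\delta)$. At most $(2s+1)(1+\log_L(1/\delta))$ indices are not clean.

Let $j$ be the first index below $J$ that is both clean and spread, or $j=J$ if there is none. Write $r=r_j$ and $E=\|g\|_{\rho_{Q_j}}$. Multiplying the mass ratios gives
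$$\rho(Q_j)\gtrsim r^{p-1+\varepsilon}\,\delta^{(2s+1)(p+1)}/\log(1/h).$$
Since $r\ge h/L$ and $p-1\le q$, we obtain
$$E^2\lesssim r^{-q}\,h^{-[(2s+1)(p+1)+2]\varepsilon}\,\|g\|_\rho^2. \tag{10}$$
If $j=J$, then Lemma 4(b) and (10) give the required bound on $|g(x)|$. Suppose from now on that $j<J$.

**Step 3: recovering the moments.** Every centre of $g$ is either *near*, within $\delta r$ of $x$, or *far*, at distance at least $r/\delta$. The centres of $f^*$ are far, so at most $s$ centres are near. We expand the far atoms to degree $D$ using (2), and apply (3) to the near ones. For $y\in[-1,1]^p$, this gives
$$g(x+ry)=P(y)+\int\Psi_r(y-\vartheta)\,d\mu(\vartheta)+O(h^{2\nu+s}). \tag{11}$$
Here $\deg P\le D$, and $\mu$ has total variation at most $r^{2\nu}$ and is supported on at most $s$ points with $|\vartheta|\le\delta$. Define
$$v=P+\sum_{|\alpha|<s}\frac{\partial^\alpha\Psi}{\alpha!}\int(-\vartheta)^\alpha\,d\mu(\vartheta)\ \in V .$$
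For $y\in H_\pm$, apply Lemma 5 to the function
$$\vartheta\mapsto\Psi_r(y-\vartheta)-\sum_{|\alpha|<s}(-\vartheta)^\alpha\,\partial^\alpha\Psi(y)/\alpha! .$$
Because $r\le\delta$, its $C^{s-1}$ norm on $|\vartheta|\le\delta$ tends to zero uniformly as $h\to0$. For small $h$, it follows that
$$|g(x+ry)-v(y)|\le\tfrac12c_L\|v\|+O(h^{2\nu+s})\qquad\text{on }H_+\cup H_-.$$

Since $x$ lies in a central layer, each of the sets $x+rH_\pm$ has $\rho_{Q_j}$-mass at least $1/4$. If $v\ne0$, then by Lemma 6, in one of them the points with $|v|\le c_L\|v\|$ have mass at most $C_V/C_0\le1/8$. On the remaining mass of at least $1/8$, we have $|g|\ge\frac12c_L\|v\|-O(h^{2\nu+s})$. Therefore
$$\|v\|\lesssim E+h^{2\nu+s}. \tag{12}$$

**Step 4: evaluating at $x$.** Let $t=h/r<1$. Convolving $\Psi_r$ at scale $t$ with a smooth, compactly supported kernel with enough vanishing moments gives a function $\phi$ such that, on the unit ball,
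$$\|\phi-\Psi_r\|_\infty\lesssim t^\beta,\qquad\|\phi\|_{C^{s-1}}\lesssim t^{-(s-1-\beta)_+}.$$
By (11) at $y=0$, Lemma 5 and (12),
$$|g(x)|\lesssim t^{-(s-1-\beta)_+}\|v\|+r^{2\nu}t^\beta+h^{2\nu+s}\lesssim(r/h)^{(s-1-\beta)_+}E+h^\beta .$$
Since $2(s-1-\beta)_+\le q+2\varepsilon$, combining this with (10) proves (9). ∎

## Appendix D. Proof of Theorem 4

### D.1 Auxiliary Lemmas

We use two published results.

- **Algebraic lemma** (Gromov, 1987; see Binyamini and Novikov, 2019, Section 1.1). A semialgebraic set $S\subset[0,1]^p$ is the union of the images of finitely many maps $(0,1)^p\to S$ with bounded $C^k$ norms. The number of maps and the bound depend only on $p$, $k$, and the number and degrees of the polynomials that define $S$.
- **Quantitative Sard theorem** (Yomdin and Comte, 2004, Chapter 7). Let $T:\mathbb R^p\to\mathbb R^p$ be a polynomial map. Consider the points of $[0,1]^p$ at which the $i$-th largest singular value of $DT$ is at most $\lambda_i$ for every $i$. Their image under $T$ is covered by $C\sum_{i=0}^p\lambda_1\cdots\lambda_i\,\delta^{-i}$ balls of radius $\delta$, where $C$ depends only on $p$ and $\deg T$.

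In the next lemma, constants may also depend on $d,D,m$ and $\zeta$, but not on $\rho$ or $\delta$.

**Lemma 7.** *Fix positive integers $D$, $m$ and $d\le p$, and $\zeta>0$. Let $\rho$ be a finitely supported probability measure on $[0,1]^p$, and let $\delta$ be small. Outside a set of mass $\zeta$ and $O(\delta^{1/2-d})$ grid cubes of side $\delta$, every point $x$ is* regular *in the following sense. There are a real linear isometry $I:\mathbb R^d\to\mathbb R^p$ and a polynomial map $Y:\mathbb C^d\to\mathbb C^p$ with $Y(0)=0$ such that, for $|t|\le5$,*
$$Y(t)=\delta^3(It+O(\delta)),\qquad|\Pi(x+Y(t))|\lesssim\|\Pi\|_\rho+\delta^{12m}$$
*for every real polynomial $\Pi$ of degree at most $D$ with coefficients bounded by one.*

*Proof.* Let $S=\{y\in[0,1]^p:\Lambda(y)\le\binom{p+D}p/\zeta\}$. By (8), $\rho(S)\ge1-\zeta$. Within the cube, $S$ is defined by the vanishing of a basis of the polynomials with $\|P\|_\rho=0$, together with one inequality for a sum of squares. It is thus semialgebraic of bounded complexity.

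Apply the algebraic lemma with $k=24pm$. Split the domain of each map into cubes of side $1/\lceil\delta^{-1/(2p)}\rceil$. On each cube, replace the map by its Taylor polynomial of degree $k-1$, and rescale the cube to $[0,1]^p$. This gives $O(\delta^{-1/2})$ polynomial maps $T$ with bounded degrees and coefficients. The union of their images is within Hausdorff distance $O(\delta^{12m})$ of $S$.

For $x\in S$, choose $T$ and $t^*\in[0,1]^p$ with $|x-T(t^*)|\lesssim\delta^{12m}$. Suppose first that the $d$-th singular value of $DT(t^*)$ is at most $\delta$. Apply the Sard theorem with $\lambda_i=O(1)$ for $i<d$ and $\lambda_i=\delta$ for $i\ge d$. It shows that all such $x$ lie in $O(\delta^{-1/2}\delta^{1-d})$ grid cubes.

Otherwise, there is a real linear map $A$ with $\|A\|\le1/\delta$ such that $I=DT(t^*)A$ is an isometry on $\mathbb R^d$. Set $Y(t)=T(t^*+\delta^3At)-T(t^*)$. Taylor's theorem gives the stated form of $Y$. The polynomial $\Pi(T(\cdot)+x-T(t^*))$ has bounded degree and is $O(\|\Pi\|_\rho+\delta^{12m})$ on $[0,1]^p$. By equivalence of norms, the same bound holds on any fixed complex ball. ∎

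**Lemma 8.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $B_0,\dots,B_k$ and $u_1,\dots,u_k$, with $k\ge1$, be holomorphic near the closed unit disc, and suppose that $|B_0|+\sum_l|B_l||u_l|^{1/2}\le1$ on the disc. Suppose that each $u_l$ has exactly one zero $\tau_l$ in the disc, which is simple and satisfies $\operatorname{Re}\tau_l<0$ and $|\tau_l|<\epsilon_0$. Fix branches of $\sqrt{u_l}$ on the closed right half-disc, and let*
$$G_\sigma=B_0+\sum_l\sigma_lB_l\sqrt{u_l},\qquad\sigma\in\{\pm1\}^k .$$
*If $|G_{\mathbf 1}G_{-\mathbf 1}|\le\eta\le1$ on the right half of the unit circle, then $|G_{\mathbf 1}(0)|\le\eta^{2^{-k-2}}$.*

*Proof.* Run a planar Brownian motion $W$ from $0$ until it leaves the disc. It almost surely avoids the zeros, so we can continue $G_{\mathbf 1}$ analytically along its path. Let $G^*$ be the value at the exit time. The logarithm of the modulus is locally subharmonic and at most zero. Truncating it from below and applying optional stopping gives
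$$\log|G_{\mathbf 1}(0)|\le\mathbb E\log|G^*|.$$

Condition on the reflected path $|\operatorname{Re}W|+i\operatorname{Im}W$, which determines the exit time. Each excursion of $W$ from the imaginary axis then goes left or right according to an independent fair coin.

A right excursion leaves the branch label $\sigma$ unchanged. A left excursion multiplies $\sigma_l$ by $(-1)^{w}$, where $w$ is the winding number about $\tau_l$ of the excursion closed up along the axis. These sign vectors are determined by the reflected path. Only finitely many are non-trivial, since such an excursion must reach distance $\min_l|\operatorname{Re}\tau_l|$ from the axis. Hence the label at the start of the last, unfinished excursion is uniform on the subgroup $\Sigma\subset\{\pm1\}^k$ that the sign vectors generate.

By scaling and Blumenthal's zero–one law, $W$ almost surely completes, before it exits, an excursion whose endpoints lie on opposite sides of the origin. Choose $\epsilon_0$ so that, with probability at least $1/2$, some such excursion avoids $\{|\tau|\le\epsilon_0\}$. This event depends only on the reflected path. The left version of that excursion winds an odd number of times about every $\tau_l$, so $-\mathbf 1\in\Sigma$.

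On this event, the last excursion goes right with conditional probability $1/2$, independently of the label. Each of the labels $\pm\mathbf 1$ has conditional probability $|\Sigma|^{-1}\ge2^{-k}$. All other contributions to the expectation are non-positive. Therefore $\mathbb E\log|G^*|\le\frac14\,2^{-k}\log\eta$. ∎

### D.2 Proof of Theorem 4

Let $d=s+2$. Detectability is inherited by faces of the cube, so we may assume that $p\ge d$. Fix a multiple $J$ of three with $J\ge2(13s+1)(p+1)$. For $\delta$ the reciprocal of a large integer, set
$$h=\delta^J,\qquad m=2^{s+1}J/3,\qquad\eta=\delta^{6m}=h^{2^{s+2}},\qquad D=28m,\qquad N=\eta^{-4}h^{-d-1}.$$
Given $f^*$ and $\rho$, we find $x\in\operatorname{supp}\rho$ such that every $g=f-f^*$ with $f\in\mathcal F_s$ satisfies
$$\|g\|_\rho\le N^{-1/2}\quad\Longrightarrow\quad|g(x)|\lesssim h. \tag{13}$$
Since $|g|\le2$, this makes the class $(4N,O(h))$-detectable. Lemma 3 with $h\asymp n^{-1/a}$, where $a=2^{s+4}+s+5$, then gives regret $O(n^{1-1/a}\log n)$. This proves the theorem, because $a<2^{s+5}$.

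**Step 1: choosing $x$ and a scale.** Take $Q_0$ from Lemma 4(a). The functions $g$ are uniformly Lipschitz, so if $r_0\le h$ then any support point in $Q_0$ satisfies (13). Otherwise, draw $x\sim\rho_{Q_0}$. For $j\le J$, let $Q_j$ be the cube containing $x$ in the subdivision of $Q_0$ with side $r_j=r_0\delta^j$. Let $\pi_j=\rho(Q_{j+1})/\rho(Q_j)$.

For each $j<J$, we have $\mathbb P(\pi_j<\delta^{p+1})\le\delta$. Apply Lemma 7, with $\zeta=1/(2J)$, to $\rho_{Q_j}$ rescaled to the unit cube. The probability that $\pi_j<\delta^d$ and $x$ is not regular in $Q_j$ is at most $\zeta+O(\delta^{1/2})$. By a union bound, we can fix a point $x$ for which none of these events occurs.

Now fix $g$ with $\|g\|_\rho\le N^{-1/2}$. Call $j$ *clean* if $j\ge1$ and no centre of $f$ is at a distance from $x$ that lies in $(\delta^{12}r_j,r_j/\delta)$. At most $13s+1$ indices are not clean. Let $j$ be the first clean index below $J$ at which $x$ is regular, or $j=J$ if there is none. Then
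$$\rho(Q_j)\ge\rho(Q_0)\,h^d\,\delta^{(13s+1)(p+1)}\ge h^{d+1},$$
so $\|g\|_{\rho_{Q_j}}\le\eta^2$. If $j=J$, then Lipschitz continuity gives (13). Suppose that $j<J$, and write $r=r_j\le\delta$.

**Step 2: removing the square roots.** Since $\nu$ is a half-integer, (1) reads $F(u)=F_0(u)+\sqrt u\,F_2(u)$, with $F_2$ entire. The centres of $f^*$ are at distance at least $r/\delta$ from $x$. Let $x+r\vartheta_1,\dots,x+r\vartheta_k$ be the centres of $f$ with $|\vartheta_l|\le\delta^{12}$.

By adding an atom of weight zero if necessary, we may assume that $1\le k\le s$. We may also assume that every $\vartheta_l\ne0$. Indeed, the argument below uses only $\|g\|_{\rho_{Q_j}}\le2\eta^2$, which survives a small perturbation of the centres, and its conclusion passes to the limit.

Put $u=y\cdot y$ and $u_l=(y-\vartheta_l)\cdot(y-\vartheta_l)$. Then
$$g(x+ry)=B_0(y)+\sum_{l=1}^kB_l(y)\sqrt{u_l(y)},\qquad B_l=w_l\,r\,F_2(r^2u_l).$$
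The function $B_0$ collects the far atoms and the terms $w_lF_0(r^2u_l)$. All of $B_0,\dots,B_k$ are holomorphic and $O(1)$ on a complex ball of radius of order $1/\delta$.

Let $e_l=u_l-u$. Choose a constant $C_1$ such that $|e_l|\le C_1\delta^{12}/4$ on the complex ball $|y|\le\sqrt p$. On the part $\Omega$ of this ball where $|u|\ge C_1\delta^{12}$, define
$$\Xi=B_0^2-u\sum_{l,l'=1}^kB_lB_{l'}\sqrt{1+e_l/u}\,\sqrt{1+e_{l'}/u}.$$
This is the product of the two functions $B_0\pm\sum_lB_l\sqrt{u_l}$. In particular, $|\Xi(y)|\lesssim|g(x+ry)|$ for real $y\in\Omega$.

In $u^m\Xi$, replace each of $B_0,\dots,B_k$ by its Taylor polynomial of degree $12m$. Replace each product of square roots by its Taylor polynomial of degree $m$ in $(e_l/u,e_{l'}/u)$. The result is a real polynomial $\Pi(y)$ of degree at most $D$ with bounded coefficients, and
$$\Pi=u^m\,\Xi+O(\delta^{12m})\qquad\text{on }\Omega .$$
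On the rest of the ball, $\Pi=O(\delta^{12m})$, because each of its terms contains at least $m$ factors from $u,e_1,\dots,e_k$. The $L^2$ norm of $\Pi$ under the rescaled measure $\rho_{Q_j}$ is therefore $O(\eta^2)$. Regularity gives $|\Pi(Y(t))|\lesssim\eta^2$ for $|t|\le5$. Hence
$$|\Xi(Y(t))|\lesssim\delta^{-6m}\eta^2=\eta\qquad\text{whenever }|t|\le5\text{ and }|u(Y(t))|\ge\delta^6. \tag{14}$$

**Step 3: finding a complex disc.** For $|t|\le5$, each of $u,u_1,\dots,u_k$ takes the value $\delta^6(t\cdot t+O(\delta))$ at $Y(t)$. Consider the equations
$$B_0(Y(t))=B_0(0),\qquad u_l(Y(t))=|\vartheta_l|^2\quad(1\le l\le k).$$
These are at most $s+1$ holomorphic equations in $s+2$ variables, and $t=0$ solves them. Their solution set therefore has no isolated points. A compact analytic subset of a ball is finite, so the solution set contains a point $t_0$ with $|t_0|=1$. The equation for $u_1$ gives $t_0\cdot t_0=O(\delta)$.

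Restrict all functions to the line $t=t_0+\tau\bar t_0$, with $|\tau|\le3$. On this line, $t\cdot t=2\tau+O(\delta)$. By the Schwarz lemma,
$$u_l=|\vartheta_l|^2+\delta^6\tau\,(2+O(\delta)).$$
By Rouché's theorem, $u_l$ has exactly one zero in $|\tau|\le2$, and it is simple. The displayed formula shows that this zero has negative real part and modulus $O(\delta^{18})$. It also shows that $u_l$ avoids $(-\infty,0]$ on the closed right half-disc, so we can use principal square roots there.

Define $G_\sigma$ as in Lemma 8. For $l\ge1$, $B_l$ is a function of $u_l$, so the choice of $t_0$ gives $G_{\mathbf 1}(0)=g(x)$. On the right half of the unit circle, $|u|\ge\delta^6$ and $G_{\mathbf 1}G_{-\mathbf 1}=\Xi$, which is $O(\eta)$ by (14). After dividing $B_0,\dots,B_k$ by a constant, Lemma 8 gives
$$|g(x)|\lesssim\eta^{2^{-s-2}}=h .$$
This proves (13). ∎
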